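# EXACT EFFICIENCY LIMITS OF CONVEX CLASSIFICATION METHODS UNDER THE CONDITIONAL MEDIAN AND CONDITIONAL MEAN HYPOTHESES

Claude

*Autonomous unpublished manuscript*

*Classification by the sign of the minimizer of a regularized empirical risk with a nonnegative convex loss is studied. The reproducing kernel Hilbert space is assumed to contain either the conditional median or the conditional mean of the label y = ±1. It is proved that no loss is consistent in both cases for all bounded kernels. The attainable pairs of worst-case guarantees on the limiting excess misclassification risk are described exactly, and losses that attain them are constructed. The best guarantee common to the two cases lies between 1/27 and 1/26.*

**Keywords:** classification, empirical risk minimization, support vector machine (SVM), convex loss, conditional median, conditional mean, consistency, lower bound.

## INTRODUCTION

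The subject of this paper is the accuracy of the support vector machine (SVM) when its loss function does not match the hypothesis made about the data. Given independent observations $(y_i,x_i)$, $i=1,\dots,m$, the SVM minimizes a regularized empirical risk over a reproducing kernel Hilbert space $H_k$ and thresholds the solution. Its efficiency is measured by the excess risk, which is the misclassification probability minus the Bayesian minimum.

Norkin and Keyzer [1, Theorems 7 and 8] obtained two efficiency estimates for an arbitrary bounded kernel. If the conditional median of the label belongs to $H_k$, the SVM with the absolute or the hinge loss is consistent. If the conditional mean belongs to $H_k$, the SVM with the quadratic loss is consistent. Sharper convergence rates are available [2, 3]. Since the distribution is unknown, however, one does not know which of the two hypotheses to rely on. How much is lost by using the loss intended for the other hypothesis, and can one loss serve for both?

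The comparison inequalities of Zhang [4] and of Bartlett, Jordan, and McAuliffe [5] do not settle these questions. Like their refinements for restricted function classes [6], they contain a distribution-dependent approximation term, which need not vanish here. Li and Duan [7] showed that a wrong link function still recovers the direction of a linear predictor, but only under a strong condition on the features, such as elliptical symmetry.

Negative results are also known. Long and Servedio [8] constructed three points in the plane on which label noise defeats convex potentials. Diakonikolas, Gouleakis, and Tzamos [9] proved a lower bound for convex surrogates under bounded noise. These results assume only that the Bayesian rule is the *sign* of a linear function, which is much weaker than either hypothesis of [1]. Ben-David et al. [10] showed that the hinge loss is the best convex loss, up to a constant factor, when the benchmark is the margin error. Our problem differs in that each hypothesis alone admits a consistent convex method.

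The present paper answers both questions exactly, for labels $\pm1$, nonnegative convex losses, and the threshold rule. All the following values are limits as $m\to\infty$, in the worst case over bounded kernels and distributions. Under the median hypothesis, the quadratic SVM has excess risk $1/9$. Under the mean hypothesis, the absolute loss gives $(\sqrt2-1)/2$ and the hinge loss gives half of this. These are cases of a formula that covers every calibrated convex margin loss and every monotone link.

The main result describes all pairs of guarantees that a single convex loss, symmetric or not, can provide under the two hypotheses. The pair $(0,0)$ is not among them, so the two theorems of [1] cannot be merged. Every loss has excess risk above $1/27$ under one of the hypotheses, and an explicit loss stays below $1/26$ under both. The lower bounds use the linear kernel on at most three points of the plane and hold for all values of the regularization parameter simultaneously.

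The material is arranged in five sections. The first states the hypotheses and the efficiency criterion. The second bounds the excess risk from above, and the third shows that the bound is exact. The fourth evaluates it for the standard losses. The fifth optimizes over all convex losses. The scope of the results is discussed at the end.

## 1. BAYESIAN RISK AND HYPOTHESES ON THE DISTRIBUTION

Let $(y,x)$ have distribution $P$ on $\{-1,1\}\times X$, and put $\mu(x)=E\{y\mid x\}$. A function $f$ defines the classifier $I(f(x))$, where $I(t)=1$ for $t>0$ and $I(t)=-1$ otherwise. Its excess over the minimum misclassification probability $P^*$ is

$$\Delta(f)=P\{I(f(x))\ne y\}-P^*=E\,|\mu(x)|\,\mathbf 1\{\mu(x)I(f(x))<0\}.\tag{1}$$

We consider measurable kernels $k$ with separable space $H_k$ and $K^2=\sup_xk(x,x)<\infty$. A *loss* is a function $c:\{-1,1\}\times\mathbb R\to[0,\infty)$ that is convex in the second argument. For $\lambda>0$, let $f_m^\lambda$ be the unique solution of the problem

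$$\frac1m\sum_{i=1}^mc(y_i,f(x_i))+\lambda\|f\|_k^2\to\min_{f\in H_k}.\tag{2}$$

Expectation over the training sample is denoted by $E_m$.

**Definition 1.** A *link* is a nondecreasing function $\sigma:[0,1]\to[0,\infty]$ that is positive and finite on $(0,1)$. A pair $(k,P)$ satisfies *hypothesis* $\sigma$ if there is $s\in H_k$ such that, almost surely,

$$s(x)=\sigma(|\mu(x)|)\operatorname{sign}\mu(x)\ \text{ if }\mu(x)\ne0,\qquad |s(x)|\le\sigma(0)\ \text{ if }\mu(x)=0.$$

For $\sigma\equiv1$, this says that a conditional median belongs to $H_k$. For $\sigma(\nu)=\nu$, it says that the conditional mean does. If $H_k$ contains the constants, these two hypotheses are equivalent to those stated in [1] for labels 0 and 1. The link $\sigma(\nu)=\operatorname{artanh}\nu$ gives the logistic model.

**Definition 2.** The *limiting error* of a loss $c$ under hypothesis $\sigma$ is

$$e_\sigma(c)=\sup_{(k,P)}\ \limsup_{m\to\infty}\ \inf_{\lambda>0}E_m\Delta(f_m^\lambda),$$

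where the supremum is over all pairs satisfying the hypothesis. For the median and the mean we write $e_{\rm med}(c)$ and $e_{\rm mean}(c)$.

Multiplying $c$ by a positive number only rescales $\lambda$ and does not change $e_\sigma(c)$. Put $c_\pm(t)=c(\pm1,t)$ and

$$C_\nu(t)=\frac{1+\nu}2c_+(t)+\frac{1-\nu}2c_-(t),\qquad R(f)=Ec(y,f(x))=EC_{\mu(x)}(f(x)).$$

An inequality for the derivative of a convex function on a set will always refer to all subgradients at all points of that set.

## 2. MISCLASSIFICATION RISK FOR A LOSS THAT DOES NOT MATCH THE HYPOTHESIS

**Assumption 1** (calibrated margin loss). The loss has the form $c(y,t)=\varphi(yt)$, where $\varphi$ is differentiable at zero and $\varphi'(0)=-1$.

Up to a positive factor, these are exactly the classification-calibrated convex margin losses [5]. For them, $C_{-\nu}(-t)=C_\nu(t)$ and $C_\nu'(0)=-\nu$. Moreover,

$$\omega(\delta)=\sup\{|\psi+1|:\ \psi\in\partial\varphi(t),\ |t|\le\delta\}\to0\quad\text{as }\delta\to0.$$

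Call $(\nu,\tau,\psi)$ *admissible* if $0\le\nu\le1$, $\sigma(\nu)<\infty$, $\tau>0$, and $\psi\in\partial C_\nu(\tau)$. For $\gamma>0$, define

$$J_\gamma=\sup_{(\nu,\tau,\psi)\text{ admissible}}\psi\Big(\sigma(\nu)-\frac\tau\gamma\Big),\qquad J_*=\inf_{\gamma>0}J_\gamma.\tag{3}$$

Taking $\nu=0$ and $\tau\to0$ shows that $J_\gamma\ge0$. For $0<J<\infty$, put

$$F_\sigma(J)=\sup\Big\{\frac{\nu J}{J+\nu\sigma(\nu)}:\ 0<\nu\le1,\ \sigma(\nu)<\infty\Big\},\tag{4}$$

and let $F_\sigma(0)=0$, $F_\sigma(\infty)=1$. This function is continuous on $[0,\infty]$. Indeed, it is nondecreasing, $F_\sigma(J)/J$ is nonincreasing, $F_\sigma(J)\le\max\{\delta,J/\sigma(\delta)\}$ for $0<\delta<1$, and $F_\sigma(J)\to1$ as $J\to\infty$. In particular,

$$F_{\rm med}(J)=\frac J{1+J},\qquad F_{\rm mean}(J)=\frac{\sqrt J}2\quad\text{for }J\le1.\tag{5}$$

The suprema in (5) are attained at $\nu=1$ and $\nu=\sqrt J$, respectively.

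The next theorem bounds the excess risk of any function whose convex risk cannot be reduced much by a step towards $\gamma s$.

**THEOREM 1.** Let Assumption 1 and hypothesis $\sigma$ hold, and put $S=K\|s\|_k$. Let $0<J<\infty$ and $J_\gamma\le J$. For a bounded measurable $f$ and $0<\varepsilon<1$, put $f_\varepsilon=(1-\varepsilon)f+\varepsilon\gamma s$. Then

$$\Delta(f)\le F_\sigma(J)+\frac1J\Big[S\big(\varepsilon+\omega(\varepsilon\gamma S)\big)+\frac{(R(f)-R(f_\varepsilon))_+}{\gamma\varepsilon}\Big].\tag{6}$$

**Proof.** Let $\psi(x)$ be the right derivative of $C_{\mu(x)}$ at $f_\varepsilon(x)$, and put $V=\psi\,(f_\varepsilon/\gamma-s)$. Since $f-f_\varepsilon=\frac{\varepsilon}{1-\varepsilon}(f_\varepsilon-\gamma s)$, convexity gives

$$EV\le\frac{(R(f)-R(f_\varepsilon))_+}{\gamma\varepsilon}.\tag{7}$$

Let us bound $V$ from below at a fixed $x$. Changing the signs of $\mu,f,s,\psi$ together preserves $V$. We may therefore assume that $\nu=\mu(x)\ge0$, and that $\tau=f_\varepsilon(x)\ge0$ if $\nu=0$.

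If $\nu>0$ and $\tau>0$, then $V\ge-J$ by (3). If $\nu>0$ and $\tau\le0$, then $\psi\le-\nu$, so $V\ge\nu\sigma(\nu)\ge0$. If $\nu=0$ and $\tau>0$, then $\psi\ge0$ and $s(x)\le\sigma(0)$, so again $V\ge-J$. If $\nu=\tau=0$, then $V=0$. Thus $V\ge-J$ in all cases.

Now let $x$ belong to the error set $M=\{\mu I(f)<0\}$. Then $\nu>0$ and $f(x)\le0$, whence $\tau\le\varepsilon\gamma\sigma(\nu)$. Write $\omega=\omega(\varepsilon\gamma S)$. For $\tau>0$ we have $-\psi\ge\nu-\omega$, and so

$$V\ge(\nu-\omega)\big(\sigma(\nu)-\tau/\gamma\big)\ge\nu\sigma(\nu)-S(\varepsilon+\omega).$$

For $\tau\le0$, the resulting bound has already been established. Consequently,

$$E\big(J+|\mu|\sigma(|\mu|)\big)\mathbf 1_M\le J+S(\varepsilon+\omega)+EV.$$

By (1) and (4), $\Delta(f)$ is at most $F_\sigma(J)/J$ times the left-hand side. Together with (7) and $F_\sigma\le1$, this proves (6). ∎

**THEOREM 2** (SVM efficiency estimate). Under the conditions of Theorem 1, let $L$ be the Lipschitz constant of $\varphi$ on $\{|t|\le K\sqrt{\varphi(0)/\lambda}\}$. Then, for all $m$, $\lambda>0$, and $0<\varepsilon<1$,

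$$E_m\Delta(f_m^\lambda)\le F_\sigma(J)+\frac1J\Big[S\big(\varepsilon+\omega(\varepsilon\gamma S)\big)+\lambda\gamma\|s\|_k^2+\frac{L^2K^2}{\gamma\varepsilon\lambda m}\Big].\tag{8}$$

If $\varphi$ is globally Lipschitz and $\omega(\delta)=O(\delta)$, the choice $\lambda=m^{-1/3}$ gives $E_m\Delta(f_m^\lambda)\le F_\sigma(J)+O(m^{-1/3})$.

**Proof.** We use the stability argument of Bousquet and Elisseeff [12]. Every solution of (2) satisfies $\lambda\|f\|_k^2\le\varphi(0)$. Let $f$ and $f'$ be the solutions for two samples that differ in one observation. Adding the two strong convexity inequalities gives

$$2\lambda\|f-f'\|_k^2\le 2LK\|f-f'\|_k/m.$$

Hence their losses differ by at most $L^2K^2/(\lambda m)$ at every point. By exchangeability, the same quantity bounds the expected difference between the true and the empirical risk of $f_m^\lambda$. It follows that

$$\rho=R(f_m^\lambda)+\lambda\|f_m^\lambda\|_k^2-\inf_{f\in H_k}\big(R(f)+\lambda\|f\|_k^2\big)\ge0$$

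satisfies $E_m\rho\le L^2K^2/(\lambda m)$. For $f=f_m^\lambda$, convexity of the squared norm yields

$$R(f)-R(f_\varepsilon)\le\rho+\lambda\big(\|f_\varepsilon\|_k^2-\|f\|_k^2\big)\le\rho+\lambda\varepsilon\gamma^2\|s\|_k^2.$$

Substitution into (6) proves (8). For the last statement, take $\varepsilon=m^{-1/3}$. ∎

## 3. LOWER BOUNDS FOR REGULARIZED EMPIRICAL RISK MINIMIZATION

The example below has three support points, as in [8]. Here they are placed so that the hypothesis holds exactly and no value of $\lambda$ removes the error. For use in Sec. 5, we allow asymmetric losses and either treatment of the value zero.

**Assumption 2** (normalization). The label 1 is assigned exactly when $f(x)\in Z$, where $Z=(0,\infty)$ or $Z=[0,\infty)$. On $Z$, the inequalities $c_+'\ge-1$ and $c_-'\ge1$ hold.

Assumption 1 implies Assumption 2 with $Z=(0,\infty)$. Under Assumption 2, $C_\nu'\ge-\nu$ on $Z$.

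**LEMMA 1.** Let Assumption 2 hold. Let $\nu_0\in(0,1]$ and $\nu_1,\nu_2\in[0,1]$, with $s_j=\sigma(\nu_j)<\infty$. Suppose that $\tau_1\ge0$ and positive numbers $\tau_2,N_1,N_2,J,v$ satisfy

$$C_{\nu_1}'\ge N_1\ \text{ on }(\tau_1,\infty),\qquad C_{\nu_2}'\le-N_2\ \text{ on }(-\infty,\tau_2),\tag{9}$$

$$v\tau_1<\tau_2,\qquad v\,(s_1-J/N_1)>s_2+J/N_2.\tag{10}$$

Then there is a distribution with three feature points in $\mathbb R^2$ that satisfies hypothesis $\sigma$ for the linear kernel and has the following property. With probability one, for all sufficiently large $m$,

$$\inf_{\lambda>0}\Delta(f_m^\lambda)\ge\frac{\nu_0J}{J+\nu_0s_0}.\tag{11}$$

The same is true if the second condition in (9) holds for the function $t\mapsto C_{-\nu_2}(-t)$ instead of $C_{\nu_2}$.

**Proof.** Put $u=(vs_1-s_2)/s_0$ and $W=v/N_1+1/N_2$. By (10), $us_0>JW>0$. Take the points

$$x^0=(1,0),\qquad x^1=(0,1),\qquad x^2=(-u,v)$$

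with conditional means $\nu_0,\nu_1,\nu_2$ and probabilities

$$\pi_0=\frac J{J+\nu_0s_0},\qquad\pi_1=\frac{(1-\pi_0)v}{N_1W},\qquad\pi_2=\frac{1-\pi_0}{N_2W}.$$

The linear function with coefficients $(s_0,s_1)$ equals $s_j$ at $x^j$, so the hypothesis holds. Since $\pi_0\nu_0s_0=(1-\pi_0)J$ and $us_0>JW$, there is a number $\theta$ such that

$$\frac{\pi_0\nu_0}u<\theta<\frac{1-\pi_0}W=\frac{\pi_1N_1}v=\pi_2N_2.$$

Write the empirical risk as $\sum_jG_j(f(x^j))$, where $G_j$ is the combination of $c_+$ and $c_-$ with the empirical frequencies of $(\pm1,x^j)$. The one-sided derivatives of $G_j$ at a fixed point converge almost surely to those of $\pi_jC_{\nu_j}$. By convexity, for all sufficiently large $m$,

$$G_0'>-u\theta\ \text{ on }Z,\qquad G_1'>v\theta\ \text{ on }(\tau_1,\infty),\qquad G_2'<-\theta\ \text{ on }(-\infty,\tau_2).\tag{12}$$

Assume (12), take any $\lambda>0$, and put $t_j=f_m^\lambda(x^j)$. Then $t_2=vt_1-ut_0$ and $\|f_m^\lambda\|_k^2=t_0^2+t_1^2$. The optimality conditions for (2) provide $g_j\in\partial G_j(t_j)$ with

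$$g_0-ug_2+2\lambda t_0=0,\qquad g_1+vg_2+2\lambda t_1=0.$$

Suppose that $t_0\in Z$. The first equation and (12) give $g_2>-\theta$, so $t_2\ge\tau_2$. Therefore $vt_1=t_2+ut_0>v\tau_1\ge0$, and $g_1>v\theta$. The left-hand side of the second equation is then positive, a contradiction. Thus $x^0$ receives the wrong label, and $\Delta(f_m^\lambda)\ge\pi_0\nu_0$.

For the last assertion, replace $x^2$ by $-x^2$ with conditional mean $-\nu_2$. The hypothesis is preserved, and this point contributes $\pi_2C_{-\nu_2}(-f(x^2))$ to the risk. The rest of the argument is unchanged. ∎

**THEOREM 3** (exact limiting error). For every loss satisfying Assumption 1 and every link $\sigma$,

$$e_\sigma(c)=F_\sigma(J_*).$$

The supremum in Definition 2 does not change if it is restricted to the linear kernel and three feature points in the plane.

**Proof.** For $J>J_*$, choose $\gamma$ with $J_\gamma\le J$. In (8), let $m\to\infty$ and then $\lambda,\varepsilon\to0$. This gives $e_\sigma(c)\le F_\sigma(J)$.

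Now let $0<J<J_*$. Over the admissible triples with $\psi<0$, put

$$z=\inf\frac{\sigma(\nu)+J/|\psi|}{\tau}.$$

Such triples exist because $C_{1/2}'(0)<0$. For each of them, $|\psi|\tau\le C_\nu(0)-C_\nu(\tau)\le\varphi(0)$. Hence $0<z<\infty$.

Every admissible triple with $\psi\le0$ satisfies $\psi(\sigma(\nu)-z\tau)\le J$. Since $J<J_{1/z}$, some triple $(\nu_1,\tau_1,N_1)$ with $N_1>0$ violates this inequality. By the definition of $z$, there is then a triple $(\nu_2,\tau_2,-N_2)$ with $N_2>0$ such that

$$\frac{\sigma(\nu_1)-J/N_1}{\tau_1}>\frac{\sigma(\nu_2)+J/N_2}{\tau_2}.$$

Conditions (9) hold by convexity, and (10) holds for $v$ slightly smaller than $\tau_2/\tau_1$. Taking the supremum over $\nu_0$ in (11) gives $e_\sigma(c)\ge F_\sigma(J)$. Continuity of $F_\sigma$ completes the proof, including the cases $J_*=0$ and $J_*=\infty$. ∎

## 4. EFFICIENCY OF THE STANDARD LOSS FUNCTIONS

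**THEOREM 4.** The three losses of [1, Theorems 7 and 8] have the following limiting errors.

| Loss $c(y,t)$ | Median hypothesis | Mean hypothesis | Logistic model |
|---|---|---|---|
| $(y-t)^2$ | $1/9$ | $0$ | $1$ |
| $\lvert y-t\rvert$ | $0$ | $(\sqrt2-1)/2$ | $1$ |
| $\max\{0,1-yt\}$ | $0$ | $(\sqrt2-1)/4$ | at most $1/8$ |

**Proof.** We evaluate (3) and apply Theorem 3 and (5).

For $\varphi(t)=(1-t)^2/2$ we have $\psi=\tau-\nu$. Under the mean hypothesis, $J_1=0$. Under the median hypothesis,

$$J_\gamma=\max_{0\le\nu\le1}\frac{(\gamma-\nu)^2}{4\gamma}=\frac{\max\{\gamma^2,(1-\gamma)^2\}}{4\gamma}.$$

The minimum is $J_*=1/8$, attained at $\gamma=1/2$.

For the other two losses, $\psi=-\nu$ when $0<\tau<1$. When $\tau>1$, we have $\psi=1$ for the absolute loss and $\psi=(1-\nu)/2$ for the hinge loss. At $\tau=1$ the intermediate values occur. Under the median hypothesis, $J_1=0$ for both losses.

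Under the mean hypothesis, put $z=1/\gamma$. Nonpositive subgradients contribute $\max_\nu\nu(z-\nu)$ to (3), which increases with $z$ and equals $z^2/4$ for $z\le2$. Thus it suffices to consider $z\le1$, where

$$J_\gamma=\max\{z^2/4,\ 1-z\}\qquad\text{and}\qquad J_\gamma=\max\{z^2/4,\ (1-z)^2/8\}$$

for the absolute and the hinge loss, respectively. The minima are attained at $z=2\sqrt2-2$ and $z=\sqrt2-1$. In each case $F_{\rm mean}(J_*)=z/4$.

Finally, let $\sigma=\operatorname{artanh}\nu$. For the first two losses, taking $\tau=2$ and $\nu\to1$ gives $J_\gamma=\infty$. For the hinge loss, take $\gamma=2$. Since $\sigma\ge\nu$ and $e^{2\sigma}\ge16\sigma-9$,

$$\nu\Big(\frac12-\sigma\Big)\le\frac1{16},\qquad\frac{1-\nu}2\Big(\sigma-\frac12\Big)=\frac{\sigma-1/2}{1+e^{2\sigma}}\le\frac1{16}.$$

Hence $J_*\le1/16$ and $F_\sigma(J_*)\le F_{\rm mean}(1/16)=1/8$. ∎

The value $1/9$ is easy to see directly. Give the points $(1,0)$, $(0,1)$, $(-2,3)$ the probabilities $1/9$, $6/9$, $2/9$ and the conditional means $1,0,1$. The sum of the coordinates is a conditional median. The least squares solution has coefficients $(0,1/4)$, so the first point lies on the decision boundary although its label is free of noise. A slight decrease of its probability moves it strictly to the wrong side.

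## 5. EFFICIENCY LIMITS FOR ALL CONVEX LOSS FUNCTIONS

We now ask for which $A,B\in[0,1/2)$ a single loss can guarantee error $A$ under the median hypothesis and error $B$ under the mean hypothesis. Put

$$a=\frac A{1-A},\qquad b=4B,$$

$$p_\pm(\ell)=\ell\pm b\sqrt{1+\ell},\qquad q_-(\ell)=1-a\frac{1+\ell}\ell,\qquad q_+(\ell)=1+a\frac{1+\ell}{1-\ell}.$$

These functions express two requirements on the minimizer of $C_\ell$, each up to scale. The mean hypothesis confines it to $[p_-(\ell),p_+(\ell)]$, so it must be nearly proportional to $\ell$. The median hypothesis confines it to $[q_-(\ell),q_+(\ell)]$, so it must be nearly constant.

**THEOREM 5** (attainable guarantees). Let $A,B\in[0,1/2)$. A nonnegative convex loss with $e_{\rm med}(c)\le A$ and $e_{\rm mean}(c)\le B$ exists if and only if

$$\max\{q_-(\ell),0\}\,\max\{p_-(r),0\}\le p_+(\ell)\,q_+(r)\qquad\text{for all }\ell,r\in(0,1).\tag{13}$$

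If (13) holds, one can take the 1-Lipschitz margin loss (15) below. If also $A,B>0$, then with $\lambda=m^{-1/3}$ this loss gives

$$E_m\Delta(f_m^\lambda)\le A+O(m^{-1/3})\qquad\text{and}\qquad E_m\Delta(f_m^\lambda)\le B+O(m^{-1/3})$$

under the respective hypotheses. The constants depend only on $A$, $B$, $K$, and $\|s\|_k$.

**Proof.** *Sufficiency.* Put $\gamma=\max\{b,\ \sup_{0<r<1}p_-(r)/q_+(r)\}$, so that $0<\gamma<\infty$. Condition (13) and the inequalities $q_-\le1$, $p_+\ge b$ imply $p_-\le\gamma q_+$ and $\gamma q_-\le p_+$.

For $0\le\ell\le1$, let $T(\ell)$ be the point of $[p_-(\ell),p_+(\ell)]$ nearest to $\gamma$. Since $b<2$, the function $T$ is continuous and nondecreasing. It satisfies $T(\ell)\ge\min\{\gamma,\ell\}$ and

$$p_-\le T\le p_+,\qquad\gamma q_-\le T\le\gamma q_+,\tag{14}$$

each inequality holding at all points of $[0,1]$ where its terms are defined. Let $\Lambda(\tau)$ be the length of the set $\{\ell\in[0,1]:T(\ell)<\tau\}$, and define

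$$c(y,t)=\varphi(yt),\qquad\varphi(t)=\int_t^\infty\frac{1-\Lambda(\tau)}{1+\Lambda(\tau)}\,d\tau.\tag{15}$$

The integrand is nonincreasing, lies in $[0,1]$, and vanishes for $\tau>T(1)$. Thus $\varphi$ is nonnegative, convex, and 1-Lipschitz. Since $\Lambda(\tau)\le\max\{\tau,0\}$ for $\tau\le\gamma$, Assumption 1 holds with $\omega(\delta)=O(\delta)$, and $\varphi'=-1$ on $(-\infty,0]$.

Every subgradient of $C_\nu$ at $\tau>0$ therefore has the form

$$\psi=-\frac{1+\nu}2\cdot\frac{1-\ell}{1+\ell}+\frac{1-\nu}2=\frac{\ell-\nu}{1+\ell},\qquad\Lambda(\tau-)\le\ell\le\Lambda(\tau+).$$

Here $\tau\ge T(\ell)$ if $\ell>0$, and $\tau\le T(\ell)$ if $\ell<1$.

Consider the median hypothesis. If $\psi>0$, then $\ell>0$, $\psi\le\ell/(1+\ell)$, and $1-\tau/\gamma\le a(1+\ell)/\ell$ by (14). If $\psi<0$, then $\ell<1$, $|\psi|\le(1-\ell)/(1+\ell)$, and $\tau/\gamma-1\le a(1+\ell)/(1-\ell)$. In both cases $\psi(1-\tau/\gamma)\le a$, so $J_\gamma\le a$.

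Consider the mean hypothesis. The product $\psi(\nu-\tau)$ is positive only if $\tau<\nu<\ell$ or $\ell<\nu<\tau$. In the first case $\ell>0$, and in the second $\ell<1$. In either case (14) gives $|\tau-\ell|\le b\sqrt{1+\ell}$, whence

$$\psi(\nu-\tau)\le\frac{(\tau-\ell)^2}{4(1+\ell)}\le\frac{b^2}4.$$

Thus $J_1\le b^2/4$. Since $F_{\rm med}(a)=A$ and $F_{\rm mean}(b^2/4)=B$, Theorems 2 and 3 give all the upper bounds.

*Necessity.* Let (13) fail for some $\ell,r$. It still fails after a small increase of $a$ and $b$. Make this increase, keeping $b<2$. It now suffices to prove that every loss satisfies

$$e_{\rm med}(c)\ge\frac a{1+a}\qquad\text{or}\qquad e_{\rm mean}(c)\ge\frac b4.\tag{16}$$

The failure of (13) implies $q_-(\ell)>0$ and $p_-(r)>p_+(\ell)$. In particular, $r>\ell$ and $r>b$. It also allows us to fix numbers $v_1,v_2$ with

$$v_1>\frac{q_+(r)}{q_-(\ell)},\qquad v_2>\frac{p_+(\ell)}{p_-(r)},\qquad v_1v_2<1.\tag{17}$$

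Let us first reduce the problem to Assumption 2. Put $\alpha=-c_+'(0+)$ and $\beta=c_-'(0+)$. If $\alpha\le0$, take one nonzero feature point whose label is always 1. Both hypotheses hold for the linear kernel, and $f_m^\lambda\le0$ at that point. Hence both limiting errors equal 1.

If $\alpha>0$, divide the loss by $\max\{\alpha,\beta\}$. For $\beta\ge\alpha$, Assumption 2 holds with $Z=(0,\infty)$. For $\beta<\alpha$, change the signs of the labels and of the functions. This preserves the hypotheses and replaces the loss by $c(-y,-t)$, which satisfies Assumption 2 with $Z=[0,\infty)$. In this case the new loss also has $c_-'(0-)=1$.

For $\xi\in\{\ell,r\}$, let $T_\xi$ minimize $C_\xi$ on $[0,\infty)$. A minimizer exists because $c_+\ge0$ and $c_-'\ge1$ on $(0,\infty)$. Taking one-sided derivatives in the identity

$$C_\nu=\frac{1+\nu}{1+\xi}\,C_\xi+\frac{\xi-\nu}{1+\xi}\,c_-,$$

we obtain

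$$C_\nu'\ge\frac{\xi-\nu}{1+\xi}\quad\text{on }(T_\xi,\infty),\quad\text{if }-1\le\nu<\xi,\tag{18}$$

$$C_\nu'\le-\frac{\nu-\xi}{1+\xi}\quad\text{on }(-\infty,T_\xi),\quad\text{if }\xi<\nu\le1\text{ and }T_\xi>0.\tag{19}$$

Inequality (19) is first obtained on $(0,T_\xi)$ and then extended by convexity. These bounds are a nonsmooth counterpart of the restriction that convexity places on the weight of a proper loss, due to Reid and Williamson [11]. There are three cases.

*Case 1: $v_1T_\ell<T_r$.* Apply Lemma 1 with $\sigma\equiv1$, $J=a$, $v=v_1$, and

$$(\nu_0,\nu_1,\nu_2)=(1,0,1),\quad(\tau_1,\tau_2)=(T_\ell,T_r),\quad N_1=\frac\ell{1+\ell},\quad N_2=\frac{1-r}{1+r}.$$

Conditions (9) follow from (18) and (19). Since $s_1-J/N_1=q_-(\ell)$ and $s_2+J/N_2=q_+(r)$, conditions (10) follow from (17). This gives the first alternative in (16).

*Case 2: $v_1T_\ell\ge T_r>0$.* Then $v_2T_r<T_\ell$. Apply Lemma 1 with $\sigma(\nu)=\nu$, $J=b^2/4$, $v=v_2$, $(\tau_1,\tau_2)=(T_r,T_\ell)$, and

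$$\nu_0=\frac b2,\qquad\nu_1=r-\frac b2\sqrt{1+r},\qquad\nu_2=\ell+\frac b2\sqrt{1+\ell},$$

$$N_1=\frac b{2\sqrt{1+r}},\qquad N_2=\frac b{2\sqrt{1+\ell}}.$$

All three means lie in $(0,1)$, and (9) again follows from (18) and (19). Now $s_1-J/N_1=p_-(r)$ and $s_2+J/N_2=p_+(\ell)$, so (10) holds. This gives the second alternative in (16).

*Case 3: $T_r=0$.* If $Z=(0,\infty)$, take one nonzero feature point with conditional mean $b/2<r$. The empirical mean of the labels is eventually below $r$. By (18), we then have $f_m^\lambda\le0$ at this point for every $\lambda$, so $e_{\rm mean}(c)\ge b/2$.

If $Z=[0,\infty)$, use the last assertion of Lemma 1 with $\tau_1=0$ and with $\nu_j,N_j,J,v$ as in Case 1. The first condition in (9) follows from (18), since $r/(1+r)>N_1$. The function $t\mapsto c_-(-t)$ has right derivative $-1<-N_2$ at zero, so the second condition holds for a sufficiently small $\tau_2>0$. This gives the first alternative in (16) and completes the proof. ∎

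**Remark.** The lower bound also holds for a loss $c_m$ that varies with the sample size in a prescribed way. Indeed, the proof uses finitely many distributions, all fixed before the loss is chosen. Inequalities (18) and (19) apply to the empirical conditional means as well. Hence (12), and the one-point argument in Case 3, hold once the empirical frequencies lie in a neighborhood of the true ones that does not depend on the loss. One of the finitely many distributions is selected for infinitely many $m$.

Let us evaluate the two ends of the boundary of region (13) and its point on the diagonal.

**THEOREM 6** (optimal losses). The following statements hold in the class of all nonnegative convex losses.

(a) The minimum of $e_{\rm mean}(c)$ subject to $e_{\rm med}(c)=0$ is $(\sqrt2-1)/4$. It is attained by the hinge loss.

(b) The minimum of $e_{\rm med}(c)$ subject to $e_{\rm mean}(c)=0$ is $3/2-\sqrt2$. It is attained by the margin loss

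$$\varphi(t)=\begin{cases}2\ln2-1-t,&t\le0,\\ t-1+2\ln\dfrac2{1+t},&0\le t\le1,\\ 0,&t\ge1.\end{cases}\tag{20}$$

(c) The minimum $\kappa$ of $\max\{e_{\rm med}(c),e_{\rm mean}(c)\}$ is the least number for which (13) holds with $A=B=\kappa$. It satisfies $1/27<\kappa<1/26$.

**Proof.** Condition (13) defines a closed set and is preserved when $A$ or $B$ increases.

(a) For $a=0$, condition (13) reads $p_-(1)\le p_+(0)$, that is, $b\ge\sqrt2-1$. Attainment follows from Theorem 4.

(b) Let $b=0$ and $0<a<1/3$. Then

$$\sup_\ell\frac{q_-(\ell)}\ell=\frac{(1-a)^2}{4a},\qquad\inf_r\frac{q_+(r)}r=\inf_r\Big(\frac{1+a}r+\frac{2a}{1-r}\Big)=\big(\sqrt{1+a}+\sqrt{2a}\big)^2.$$

Thus (13) becomes $1-2A\le2\sqrt A+2\sqrt2A$, which is equivalent to $A\ge3/2-\sqrt2$. For $b=0$ we have $T(\ell)=\ell$, and (15) reduces to (20).

(c) The first assertion follows from Theorem 5. For $A=B=1/27$, take $\ell=1/8$ and $r=4/5$. Then

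$$q_-(\ell)=17/26,\qquad q_+(r)=35/26,\qquad p_-(r)>0.601,\qquad p_+(\ell)<0.283.$$

Since $17\cdot0.601>35\cdot0.283$, condition (13) fails, and $\kappa>1/27$.

For $A=B=1/26$ we have $a=0.04$ and $b=2/13$. Using $\sqrt{1+\ell}\ge1+0.4\ell$ on $[0,1]$ and the inequality of arithmetic and geometric means, we find

$$p_+(\ell)-0.44\,q_-(\ell)\ge1.06\,\ell+\frac{0.0176}\ell-0.269>0.004,$$

$$0.44\,q_+(r)-p_-(r)\ge0.938(1-r)+\frac{0.0352}{1-r}-0.3623>0.001.$$

These inequalities imply (13). The coefficients in this estimate depend continuously on $A$ and $B$, so it remains valid after a small decrease of both. Hence $\kappa<1/26$. ∎

A numerical solution of (13) gives $\kappa\approx0.0378$. On $[-1,1]$, the function (20) is, up to normalization, the convex proper loss of minimal weight from [11]. Theorem 6(b) establishes its optimality for the present problem.

## CONCLUSIONS

Several conclusions follow about the choice of the loss function in the SVM.

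The pairing of losses and hypotheses in [1] is essential. If the hypotheses are interchanged, the excess risk can remain near 11.1% for the quadratic loss, 20.7% for the absolute loss, and 10.4% for the hinge loss. Neither a larger sample nor a data-dependent regularization parameter removes these errors. With suitable regularization, no bounded kernel and no distribution satisfying the hypothesis give larger limiting errors.

No nonnegative convex loss is consistent under both hypotheses for all bounded kernels, and condition (13) gives the exact limit of improvement. Among the losses consistent under the median hypothesis, the hinge loss is the safest. Among those consistent under the mean hypothesis, the quadratic loss is not: (20) lowers the error from $1/9$ to $3/2-\sqrt2\approx0.086$. The best common guarantee, about 3.8%, is attained by a loss of the form (15).

These limits concern one real-valued decision function, the deterministic threshold rule, and a loss chosen independently of the data. They are worst-case statements over kernels, so they do not contradict the consistency of the SVM with universal kernels [2]. Nor do they apply to a method that trains both the hinge and the quadratic SVM and selects one on a growing validation sample. Such a method is consistent under either hypothesis. Thus, for consistency under both, it is not enough to select the regularization parameter from the data, whereas selecting the loss is.
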